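# Exact Reasoning with Cyclic BKBs – Treewidth and Clique Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian knowledge base (BKB) may contain directed cycles, so whether a variable is inferred is a global property of a state. We study what this adds to the cost of exact reasoning. Let $N$ be the size of the BKB, $d$ its largest domain size, and $k$ the treewidth of the graph joining each rule to its variables. Let $h\ge2$ bound the order of the clique minors in the strongly connected components of its variable graph. We give a deterministic $(dh)^{O(k)}N^{O(1)}$-time algorithm for belief updating under the default distribution, for finding a heaviest complete inference, and for deciding groundedness and normalization. The BKB may be incomplete, and its components may be arbitrarily large.

Under the Exponential Time Hypothesis, the dependence on $h$ is optimal up to the constant in the exponent, for updating and for both consistency tests. With binary variables, a subgraph-closed class of components then allows these tasks in time $2^{O(k)}N^{O(1)}$ if and only if it excludes a clique minor.

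## 1 Introduction

Exact reasoning in a Bayes network takes time $d^{O(k)}N^{O(1)}$ by the junction-tree method, where $k$ is the treewidth of the moral graph [15]. Bayesian knowledge bases [19] replace the tables of a Bayes network by rules, which may be incomplete and may form cycles. Rosen, Shimony and Santos [18] gave them a default distribution, proved that checking consistency is NP-hard, and designed a sampling algorithm. They left open the design of exact methods, and asked for cases in which both consistency checking and reasoning are efficient. Small strongly connected components were their suggested candidate.

The difficulty is that rules on a cycle may not support each other. An algorithm that cuts the model at $k$ variables apparently has to remember the order in which they were inferred, and there are $k!$ orders. We show that the information needed is controlled by the largest clique minor inside a strongly connected component. If that minor has order $h$, reasoning takes time $(dh)^{O(k)}N^{O(1)}$ (Theorem 1). Planar components of any size therefore change the junction-tree bound only by a constant in the exponent. The connections between components need not be planar. Under the Exponential Time Hypothesis (ETH), excluding a clique minor is also necessary for a single-exponential bound, among subgraph-closed classes of components (Theorem 2).

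The closest earlier work concerns logic programs. Hecher [9] proved that, under ETH, cycles rule out time $2^{o(k\log k)}$ in general. Fandinno and Hecher [7] decide and count answer sets in time $\ell^{O(k)}N^{O(1)}$ when components have at most $\ell$ atoms. Other methods remove the cycles at the price of a larger treewidth [1, 6]. For directed reachability probabilities, the recent algorithm of Nakamura and Nishino [16] is exponential in the square of the pathwidth.

Topological restrictions have helped with particular problems. Bonamy et al. [4] solve directed feedback vertex set in time $2^{O(k)}N^{O(1)}$ when the whole graph is planar. Dorn, Fomin and Thilikos [5] treat undirected path problems in minor-free graphs, using the graph minor structure theorem. Our result covers arbitrary AND/OR recursion and weighted counting, restricts minors only inside components, and has a base polynomial in $h$. It applies to answer sets, reachability and feedback vertex sets as well (Corollary 1).

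Section 2 gives definitions. Section 3 states the results and reduces BKB reasoning to a problem on cyclic circuits. Section 4 bounds the rank of such a circuit across a cut, and Section 5 turns the bound into an algorithm. One graph lemma and the lower bounds are proved in the appendix.

## 2 Background

We use the model of [18], in rule notation. Each variable $X$ has a finite, explicitly listed domain $D(X)$. A *state* is a set of instantiations $X=x$, at most one per variable. It is *complete* if it assigns every variable.

**Definition 1** A *rule* $R$ has a state $\mathrm{ant}(R)$, an instantiation $\mathrm{cons}(R)$ and a rational weight $w(R)\in[0,1]$. The variable of $\mathrm{cons}(R)$ is its *head*. A *BKB* is a finite set of rules that is *mutually exclusive*: distinct rules with the same consequent have contradictory antecedents.

**Definition 2** An *inference* $I$ is a set of rules with distinct heads that can be listed so that every antecedent consists of earlier consequents. Its state $st(I)$ is its set of consequents, and $w(I)$ is the product of its weights. It is *complete* if $st(I)$ is. A rule is *grounded* if it belongs to some inference.

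For $X$ not assigned by $I$, let $mcs(I,X)$ be the set of rules with head $X$ and antecedent contained in $st(I)$. These are the rules that *extend* $I$ at $X$. By mutual exclusion their consequents are distinct.

**Definition 3** A BKB is *normalized* if every set $mcs(I,X)$ has total weight at most 1, with equality whenever it has $|D(X)|$ members.

For a complete state $S$, the union of the inferences $I$ with $st(I)\subseteq S$ is an inference, denoted $\mathrm{MRI}(S)$. We have $\mathrm{MRI}(S)=I$ exactly when $S$ contains $st(I)$ and contains the consequent of no rule extending $I$. The *default distribution* of a normalized BKB [18] divides the dominated weight of $I$ equally among these states. Explicitly, with $I=\mathrm{MRI}(S)$,

$$P(S)=w(I)\prod_{X\text{ not assigned by }I}\frac{1-\sum_{R\in mcs(I,X)}w(R)}{|D(X)|-|mcs(I,X)|}.\tag{1}$$

The denominators are positive, because the value of $X$ in $S$ is not the consequent of a rule in $mcs(I,X)$.

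**Definition 4** The *components* of a digraph are its strongly connected components, viewed as simple undirected graphs. Its *minor number* is the largest order of a clique minor of a component, or 2 if that is larger.

The *variable graph* of a BKB has an arc $Y\to X$ when $Y$ occurs in the antecedent of a rule with head $X$. The components and minor number of the BKB are those of this digraph. The *incidence graph* joins every rule to the variables it mentions.

The treewidth $k$ of the incidence graph is at most one more than that of the moral graph. We take $k\ge1$. Contracting each rule into its head shows that the minor number is at most $k+1$, but it can be much smaller. For example, place variables on a square grid and let rules mention only grid neighbours of their heads. The whole grid may be one component, while the minor number is at most 4.

We use three published facts.

- **(F1)** An $n$-vertex graph with no $K_t$ minor has $O(t\sqrt{\log t})\,n$ edges [14, 21].
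- **(F2)** For a graph of treewidth $k$, a tree decomposition of width at most $2k+1$ can be found in time $2^{O(k)}n$ [13].
- **(F3)** ETH implies that, for some $\varepsilon>0$ and $q$, 3-SAT with $n$ variables, each occurring at most $q$ times, has no $O(2^{\varepsilon n})$-time algorithm [10].

Logarithms are binary, and $[\cdot]$ denotes the indicator of a condition.

## 3 Complexity Results

**Theorem 1** Let $K$ be a BKB of size $N$, with domains of size at most $d$, incidence treewidth $k$ and minor number $h$. Each of the following takes deterministic time $(dh)^{O(k)}N^{O(1)}$:

1. computing $P(E)$ exactly for a given state $E$, when $K$ is normalized;
2. finding a heaviest complete inference whose state contains $E$, if one exists;
3. deciding whether a given rule is grounded;
4. deciding whether $K$ is normalized;
5. deciding whether all maximal inferences are complete.

Posterior probabilities are ratios of two answers to task 1. Task 5 tests the main hypothesis of Theorem 6 of [18].

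**Theorem 2** Assume ETH, and consider any one of tasks 1, 3 and 4, for BKBs with binary variables.

(a) There are $\delta>0$ and $h_0$ such that, for every $h\ge h_0$, the task has no $h^{\delta k}N^{O(1)}$-time algorithm on BKBs whose components have at most $h$ vertices (and hence minor number at most $h$).

(b) Let $\mathcal C$ be a class of graphs closed under subgraphs. The task has a $2^{O(k)}N^{O(1)}$-time algorithm on BKBs with all components in $\mathcal C$ if and only if some clique is a minor of no graph in $\mathcal C$.

Theorem 2 is proved in the appendix. Theorem 1 follows from a result about circuits.

**Definition 5** A *circuit* is a loopless digraph on a set $V$ of *inputs*, AND gates and OR gates. Inputs have no predecessors, and cycles are allowed. A set of nodes *enables* an AND gate if it contains all its predecessors, and an OR gate if it contains at least one. No set enables an input.

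For disjoint $F,A\subseteq V$, let $\mathrm{cl}(F,A)$ be the least set that contains $A$ and every node of $F$ that it enables. An *outcome* is a set $\mathrm{cl}(F,A)$ in which $F$ is the set of all gates. Its members are called *true*. A *factor* is a rational function of the truth values of a set of nodes, its *scope*, given as a full table.

**Theorem 3** Suppose we are given a circuit with minor number $h$, a list of factors, and a tree decomposition of the circuit in which every scope lies in a bag. Suppose each bag has at most $\omega$ nodes, of which at most $k$ lie on directed cycles. In deterministic time $2^{O(\omega)}h^{O(k)}$ times a polynomial in the input size, we can:

(i) compute the sum, over all outcomes, of the product of the factors;

(ii) if the factors are 0/1-valued, find an outcome $M$ satisfying them that maximizes $\sum_{v\in M}\mu(v)$ for given rationals $\mu(v)$, or report that there is none. The same holds for $\prod_{v\in M}\mu(v)$ when $\mu\ge0$.

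**Proof of Theorem 1 from Theorem 3:** Encode a complete state $S$ by $O(\log d)$ inputs per variable, with 0/1 factors excluding unused codes. Add the nodes below. Here $R$ has head $X$, and $Y$ ranges over the variables of $\mathrm{ant}(R)$. A *tied* input is one that a 0/1 factor forces to have the stated value.

| Node | Type | Value |
|---|---|---|
| $match_{Y,R}$ | tied input | $S$ agrees with $\mathrm{ant}(R)$ on $Y$ |
| $body_R$ | AND | all $match_{Y,R}$ |
| $act_R$ | tied input | $body_R$ is true and $\mathrm{cons}(R)\in S$ |
| $idle_R$ | tied input | $act_R$ is false |
| $has_X$ | OR | all $act_R$ with head $X$ |
| $pass_{Y,R}$ | OR | $der_Y$, $idle_R$ |
| $der_X$ | AND | $has_X$, and all $pass_{Y,R}$ with head $X$ |
| $ready_R$ | AND | $body_R$, and all $der_Y$ |

Each $S$ gives exactly one outcome satisfying these factors. Mutual exclusion makes at most one $act_R$ true for each head. So $der_X$ becomes true exactly when such a rule exists and its antecedent variables have already been derived. Writing $I=\mathrm{MRI}(S)$, it follows that $der_X$ is true iff $I$ assigns $X$, and $ready_R$ is true iff $\mathrm{ant}(R)\subseteq st(I)$.

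*Task 1.* For each $X$, solve a Vandermonde system for rationals $\gamma_{X,\lambda}$ with

$$\sum_{\lambda=1}^{|D(X)|}\gamma_{X,\lambda}\,\lambda^j=\frac1{|D(X)|-j}\qquad(0\le j<|D(X)|).$$

Add inputs encoding $\lambda_X\in\{1,\dots,|D(X)|\}$ and $\sigma_X\in D(X)\cup\{\bot\}$. Add an input $sel_R$, tied to "$ready_R$ is true and $\mathrm{cons}(R)$ is $X=\sigma_X$". Add the OR gate $some_X$ of the $sel_R$ with head $X$. Use the following factors, with $0^0=1$.

| | $der_X$ true | $der_X$ false |
|---|---|---|
| Factor for $X$ | $[\sigma_X=\bot,\ \lambda_X=1]$ | $\gamma_{X,\lambda_X}\,[\sigma_X=\bot\text{ or }some_X]$ |
| Factor for $R$ | $w(R)^{act_R}$ | $\lambda_X^{ready_R}\,(-w(R))^{sel_R}$ |

Fix $S$ and sum over $\lambda_X$ and $\sigma_X$. A variable assigned by $I$ contributes the weight of its rule. For any other variable, the sum over $\lambda_X$ gives the reciprocal of its denominator in (1), and the sum over $\sigma_X$ gives its numerator. After adding factors that require $E\subseteq S$, part (i) computes $P(E)$.

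*Task 2.* Require $E\subseteq S$ and all $der_X$. Maximize the product with $\mu(act_R)=w(R)$ and $\mu=1$ elsewhere.

*Task 3.* Ask for an outcome in which $act_R$ and $der_X$ are true.

*Task 4.* For each $X$ in turn, replace $der_X$ by an OR gate with no predecessors. The circuit now computes the inference $I_S$ that is $\mathrm{MRI}(S)$ in the BKB without the rules for $X$. Every inference $I$ not assigning $X$ lies in some $I_S$. Then $mcs(I,X)\subseteq mcs(I_S,X)$, with equality if the former has $|D(X)|$ members. So it suffices to test the $I_S$.

Use (ii) twice, summing over the ready rules with head $X$. First check that $\sum w(R)$ never exceeds 1. Then check that $\sum(1-w(R))$ never exceeds $|D(X)|-1$. The second check fails exactly when $|D(X)|$ ready rules can have total weight below 1.

*Task 5.* Forbid $ready_R$ being true while $der_X$ is false, for every $R$. The remaining outcomes are those for which $\mathrm{MRI}(S)$ is maximal, and every maximal inference arises in this way. Minimize the number of true $der_X$.

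*The parameters.* Decompose the incidence graph by (F2), and add the head of $R$ to every bag containing $R$. Replace each variable by its $O(1+\log d)$ nodes, and each rule by its $O(1)$ nodes. For each pair $(Y,R)$, attach a copy of a bag containing both, and add $match_{Y,R}$ and $pass_{Y,R}$ to the copy. This covers all arcs and scopes, with $\omega=O(k+k\log d)$.

Only $der$ and $pass$ nodes lie on cycles, and a bag has $O(k)$ of them. The nontrivial components of the circuit arise from those of $K$ by replacing edges with parallel paths of length two, and possibly adding pendant vertices. Hence the minor number of the circuit is at most $\max(h,3)$. □

**Corollary 1** Each of the following takes time $h^{O(k)}N^{O(1)}$:

(a) counting the answer sets of a propositional normal logic program, where $k$ is its incidence treewidth and $h$ is the minor number of the digraph with arcs from positive body atoms to rules and from rules to heads;

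(b) computing the probability that one given vertex reaches another, in a digraph of treewidth $k$ and minor number $h$ whose arcs are present independently with rational probabilities;

(c) finding a minimum-weight feedback vertex set in a digraph of treewidth $k$ and minor number $h$.

**Proof:** (a) Make each atom the OR of its rules. Give each atom an input tied to its negation. Make each rule the AND of its positive body atoms and the inputs for its negated body atoms. The satisfying outcomes correspond bijectively to the answer sets.

(b) Make each arc the AND of its tail and a private input, whose factor gives the arc's probability. Make the source true, make every other vertex the OR of its entering arcs, and require the target.

(c) Make each arc $u\to v$ the OR of $u$ and an input meaning "$v$ is deleted". Make each vertex the AND of its entering arcs. All vertices are true iff the undeleted vertices induce an acyclic graph.

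In each case bags of size $O(k)$ suffice, and the minor number is at most $\max(h,3)$. □

## 4 The Rank of a Cyclic Circuit

For a circuit on $V$ and sets $F,M\subseteq V$, define

$$T(F,M)=[\,M=\mathrm{cl}(F,M\setminus F)\,].$$

Thus $T$ accepts when $M$ results from holding the nodes outside $F$ at their values in $M$ and running the gates in $F$. We view $(F,M)$ as giving each node one of four *letters*.

For any function $f$ of letters on $V$, and $U\subseteq V$, let $\operatorname{rank}(f,U)$ be the rank of the matrix of $f$ whose rows are the assignments to $U$ and whose columns are the assignments to $V\setminus U$. In this section ranks are over the rationals. A *cover* of $U$ is a set containing an end of every arc between $U$ and $V\setminus U$, in either direction.

**Theorem 4** Let a circuit have minor number $h$. If $U$ has a cover of $\omega$ nodes, at most $k$ of which lie on directed cycles, then $\operatorname{rank}(T,U)\le16^\omega h^{O(k)}$.

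We first bound the rank in terms of the minors that $U$ can form on the cover. There are few of these when the other side contains a low-degree tree through the cover. When it does not, that side has a small separator, and we use induction.

Let $H$ be the undirected graph of the circuit, and put $\rho(U)=\log\operatorname{rank}(T,U)$.

**Lemma 1** We have $\rho(U)=\rho(V\setminus U)$ and $\rho(U)\le2|U|$. For disjoint $U_1,U_2$, we have $\rho(U_1\cup U_2)\le\rho(U_1)+\rho(U_2)$.

**Proof:** The first two claims are immediate. Let $L_i$ be the column space of the matrix for $U_i$. Fixing the letters outside $U_1\cup U_2$ leaves a matrix with columns in $L_1$ and rows in $L_2$. Every such matrix lies in $L_1\otimes L_2$. □

In the next two lemmas, $B$ is a cover of $U$ that is disjoint from $U$, and $|B|=k$.

**Definition 6** Choose disjoint sets $C_b$, $b\in B$, each connected in $H$, with $b\in C_b\subseteq U\cup\{b\}$. Join $b$ to $b'$ when an edge of $H$ joins $C_b$ to $C_{b'}$. The resulting graph on $B$ is a *$B$-minor*.

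**Lemma 2** Let $\mathcal G$ be a family of graphs on $B$, each of average degree at most $\eta$. If every $B$-minor is a subgraph of a member of $\mathcal G$, then
$$\operatorname{rank}(T,U)\le 8^k\,|\mathcal G|\,(\eta+1)^{2k}.$$

**Proof:** Fix the letters on $B$, at the cost of a factor $4^k$. Put $B_1=B\cap F\cap M$. For $A\subseteq B_1$ write

$$\langle A\rangle=\mathrm{cl}\bigl(F\setminus B,\ (M\setminus F)\cup A\bigr).$$

Since $B$ is a cover, $\langle A\rangle\cap U$ depends only on $A$ and the row. Likewise $\langle A\rangle\setminus U$ depends only on $A$ and the column.

*Step 1: an alternating sum.* Call $A$ *stable* if $\langle A\rangle$ enables no node of $B_1\setminus A$. We claim that $T=1$ iff

1. $\langle B_1\rangle=M$;
2. $M$ enables no node of $(B\cap F)\setminus M$;
3. no proper subset of $B_1$ is stable.

Let $L=\mathrm{cl}(F,M\setminus F)$. Conditions 1 and 2 make $M$ closed under $F$, so $L\subseteq M$. Since $\langle L\cap B_1\rangle\subseteq L$, the set $L\cap B_1$ is stable. Condition 3 makes it all of $B_1$, and so $M\subseteq L$.

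Conversely, let $L=M$. Condition 2 holds. For stable $A$, the set $\langle A\rangle\subseteq M$ is closed under $F$, and therefore equals $M$. This forces $A=B_1$. As $B_1$ itself is stable, conditions 1 and 3 follow.

Stable sets are closed under intersection. So if a proper stable subset exists, there is a least one. Adding or removing it pairs off the chains of proper stable subsets. Hence

$$[\text{condition 3}]=\sum_{\mathcal A}(-1)^{|\mathcal A|}\,[\text{every member of }\mathcal A\text{ is stable}],\tag{2}$$

where $\mathcal A$ ranges over all chains of proper subsets of $B_1$, including the empty chain. This is an instance of the chain counting in Hall's formula for the Möbius function [20].

Identify a chain with the function $\tau$ that counts, for each $b\in B_1$, the members omitting $b$. Put $A_b=\{b':\tau(b')<\tau(b)\}$. If $\tau(b)\ge1$, then $A_b$ is the largest member omitting $b$. Thus all members are stable iff no $b$ with $\tau(b)\ge1$ is enabled by $\langle A_b\rangle$.

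*Step 2: what the row contributes.* For $b\in B$, let the bit $\alpha_b$ be the result of applying the operation of $b$ to its predecessors in $U$ alone (0 for an input). Read their values from $\langle A_b\rangle$ if $b\in B_1$, and from $M$ otherwise. The vector $\alpha=\alpha(\text{row},\tau)$, together with the column and $\tau$, determines condition 2 and the summand in (2). Condition 1 is a row condition and a column condition. So, for suitable functions $r$ and $g$,

$$T=r(\text{row})\sum_{\beta\in\{0,1\}^B}\ \sum_\tau\,[\alpha(\text{row},\tau)=\beta]\;g(\text{column},\tau,\beta).$$

It remains to show that, for each $\beta$, the functions $\tau\mapsto[\alpha(\text{row},\tau)=\beta]$ span a space of dimension at most $|\mathcal G|(\eta+1)^{2k}$.

*Step 3: cells.* Fix a row. Given $\tau$, list $B_1$ as $b_1,b_2,\dots$ by increasing $\tau$, breaking ties by a fixed order. Define

$$C_{b_j}=\{b_j\}\cup\Bigl(U\cap\bigl(\langle\{b_1,\dots,b_j\}\rangle\setminus\langle\{b_1,\dots,b_{j-1}\}\rangle\bigr)\Bigr),$$

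and $C_b=\{b\}$ for $b\notin B_1$. Each node of $U$ that becomes true on adding $b_j$ has a predecessor that became true earlier in the same round. So these *cells* are connected, and define a $B$-minor $\Gamma$. Let $O=\langle\emptyset\rangle\cap(U\cup B)$.

Suppose $A\subseteq B_1$ contains, with each member, all its earlier $\Gamma$-neighbours in the list. Then

$$\langle A\rangle\cap(U\cup B)=O\cup\bigcup_{b\in A}C_b.\tag{3}$$

For $\supseteq$, use induction on the order in which nodes became true. A node of $C_b\setminus\{b\}$ was enabled by earlier nodes lying in $O$, in $C_b$, or in earlier adjacent cells.

For $\subseteq$, we show that the right side is closed under the gates in $F\cap U$. A gate $x$ that it enables lies in $\langle B_1\rangle$, hence in $O$ or in some $C_b$. Suppose $x\in C_b$ with $b\notin A$. The predecessors of $x$ on the right side lie in $O$, or in cells $C_{b'}$ with $b'\in A$ adjacent to $b$. Each such $b'$ precedes $b$, since otherwise $b\in A$. So $x$ was enabled before the round of $b$, a contradiction.

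*Step 4: the dimension.* For a graph $G$ on $B$, call $\tau,\tau'$ *$G$-similar* if they give the same comparison ($<$, $=$ or $>$) on every edge of $G$ inside $B_1$. Let $\mathcal F(G)$ be the space of functions constant on similarity classes. It can only grow when edges are added.

If $\tau'$ is $\Gamma$-similar to $\tau$, then (3) applies to every prefix of the list for $\tau'$. So $\tau'$ has the same cells. It also has the same $\alpha$. Indeed, a predecessor $x\in U$ of $b\in B_1$ lies in $\langle A_b\rangle$ iff $x\in O$, or $x\in C_{b'}$ with $\tau(b')<\tau(b)$. A cell containing $x$ is either $C_b$ or adjacent to it.

Now split $[\alpha(\text{row},\tau)=\beta]$ into a sum according to the cells of $\tau$. Each term lies in $\mathcal F(\Gamma)$ for the corresponding $\Gamma$. So the function lies in $\sum_{G\in\mathcal G}\mathcal F(G)$, a space that does not depend on the row.

A similarity class is determined by two acyclic orientations, obtained by breaking ties in the fixed order and in its reverse. An acyclic orientation is determined by its out-degrees, by repeatedly removing sinks. Hence
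$$\dim\mathcal F(G)\le\prod_{b}(\deg_G b+1)^2\le(\eta+1)^{2k}.\qquad\square$$

The next lemma counts graphs by successive coarsening, following the idea of Klazar's count of pattern-avoiding matrices [12]. Call a graph *$c$-sparse* if each of its minors has at most $c$ times as many edges as vertices. Here $c$ is a positive integer.

**Lemma 3** Let $H^+\supseteq H$ be $c$-sparse. Suppose $H^+-U$ contains a tree that includes $B$ and has maximum degree at most $\Delta$, where $\Delta\ge2$. Then Lemma 2 applies with $|\mathcal G|\le2^{64k}$ and $\eta=8c^2\Delta^4$.

**Proof:** Call the members of $B$ *terminals*, and put $s=c\Delta^3$. If $k\le s$, the complete graph on $B$ suffices. Otherwise let $\ell$ be least with $s2^\ell\ge k$.

A subtree with $n\ge2$ terminals has an edge with at least $n/(2\Delta)$ terminals on each side. To find it, take a vertex whose removal leaves at most $n/2$ terminals in each branch, and cut off the branch with the most terminals.

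Let the partition $\mathcal P_\ell$ consist of the whole tree. Obtain $\mathcal P_j$ from $\mathcal P_{j+1}$ by repeatedly cutting, as above, any part with more than $s2^j$ terminals. Each part of $\mathcal P_j$ has between $s2^j/(2\Delta)$ and $s2^j$ terminals. Thus $n_j=|\mathcal P_j|\le2\Delta k/(s2^j)$, and each part of $\mathcal P_{j+1}$ contains at most $4\Delta$ parts of $\mathcal P_j$.

Given a $B$-minor $\Gamma$, let $\Gamma_j$ be the simple graph obtained by identifying the terminals in each part of $\mathcal P_j$. A part together with the cells of its terminals is connected in $H^+$. These sets are disjoint, because the tree avoids $U$. So $\Gamma_j$ is a minor of $H^+$, and has at most $cn_j$ edges.

Once $\Gamma_{j+1}$ is known, an edge of $\Gamma_j$ must lie within one of its parts or between two adjacent parts. That leaves at most $(4\Delta)^2(c+1)n_{j+1}$ candidate edges. Summed over $j$, this is at most
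$$32c\Delta^2\cdot 2\Delta k/s=64k.$$
So there are at most $2^{64k}$ possibilities for $\Gamma_0$.

For each of them, put in $\mathcal G$ the graph joining all terminals in equal or adjacent parts of $\mathcal P_0$. It contains $\Gamma$, and has at most $(c+1)n_0s^2\le4c^2\Delta^4k$ edges. □

**Lemma 4** Let $W$ be $c$-sparse, let $B$ lie in one connected component of $W$, and let $\Delta\ge c+3$. Then either $W$ contains a tree of maximum degree at most $\Delta$ that includes $B$, or there is a set $Z$ of at most $2c+1$ vertices such that at least $\Delta-c-2$ connected components of $W-Z$ meet $B$.

The proof is in the appendix.

**Proof of Theorem 4:** First suppose that every arc lies inside a strongly connected component. Then $H$ has no $K_{h+1}$ minor. By (F1), there is $c=O(h\sqrt{\log h})$ such that $H$ plus any one new vertex is $c$-sparse. Set

$$z=2c+1,\qquad a=3z,\qquad\Delta=c+2+4a.$$

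Let $B$ be any cover of $U$, not necessarily disjoint from it, with $|B|=k$. Form $H^+$ by adding a vertex $x$ adjacent to exactly $B$. Put $W=H^+-(U\setminus B)$.

If $W$ contains a tree as in Lemma 4, apply Lemmas 2 and 3 to $U\setminus B$. Lemma 1 then gives

$$\rho(U)\le\rho(U\setminus B)+2k\le Ck/2,\tag{4}$$

for a number $C\ge2$ that depends only on $h$ and is $O(\log h)$. When $k<2a$, the star at $x$ is such a tree.

For $k\ge2a$ we prove by induction on $k$ that $\rho(U)\le C(k-a)$. If the tree exists, this follows from (4). Otherwise take $Z$ from Lemma 4. It must contain $x$. Divide the connected components of $W-Z$ into two classes, with vertex sets $W_1$ and $W_2$, each containing at least $2a$ members of $B$. Put

$$U_i=W_i\setminus U,\qquad B_i=(B\cap W_i)\cup(Z\setminus\{x\}).$$

Then $B_i$ covers $U_i$. To check this, let an edge join $u\in U_i\setminus B$ to $v\notin U_i$. As $B$ covers $U$, we have $v\notin U\setminus B$. So $v$ lies in $W$, and is either in $Z$ or in $W_i\cap U\subseteq B$.

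We have $2a\le|B_i|\le k-2a+z<k$ and $|B_1|+|B_2|\le k+2z$. The complement of $U$ consists of $U_1$, $U_2$ and at most $z$ further nodes. By Lemma 1 and induction,

$$\rho(U)\le C(k+2z-2a)+2z\le C(k-a).$$

Thus $\rho(U)\le Ck$ in all cases.

Now consider a general circuit. Call an arc *external* if it joins different components. Let $T^\circ$ be the function for the circuit without its external arcs. The nodes of the cover $B$ that lie on cycles cover $U$ in that circuit, so $\operatorname{rank}(T^\circ,U)\le h^{O(k)}$.

Given $(F,M)$, call an OR gate of $F$ *settled true* if it has an external predecessor in $M$. Call an AND gate of $F$ *settled false* if it has an external predecessor outside $M$. Closures can be computed one component at a time, in topological order. So $T(F,M)=1$ iff every settled gate has its settled value in $M$ and $T^\circ(F',M)=1$, where $F'$ is $F$ without the settled gates.

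For each $b\in B$, fix its letter, and fix for each side of the cut whether a predecessor on that side settles $b$. This divides the matrix into at most $16^\omega$ rectangles. Within a rectangle, whether a node is settled depends only on the letters of its own side. So the rectangle arises from the matrix of $T^\circ$ by selecting, repeating and zeroing rows and columns. Its rank is at most $\operatorname{rank}(T^\circ,U)$. □

## 5 Exact Inference

Theorem 4 treats each cut separately, so it does not yet give a dynamic program. We construct one by linear algebra. Gates are added one at a time, and the representation is minimized after each step, in the manner of iterative compression [17].

**Definition 7** Fix a rooted binary tree with leaf set $V$, and let $V_t$ be the set of leaves below $t$. Let $\Sigma$ be an alphabet of constant size, and $p$ a prime. A *representation* of $f:\Sigma^V\to\mathbb F_p$ has a table $\varphi_v:\Sigma\to\mathbb F_p^{r_v}$ at each leaf. At each node $t$ with children $t',t''$ it has a bilinear map $\beta_t$ into $\mathbb F_p^{r_t}$, which defines $\varphi_t=\beta_t(\varphi_{t'},\varphi_{t''})$. We require $\varphi_{\rm root}=f$. The *size* is $\max_t r_t$.

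A *product function* $\prod_vf_v(\text{letter of }v)$ has a representation of size 1. Parts (a) and (b) below are standard operations on weighted tree automata [11]. Part (c) is the rank-based method of [3].

**Lemma 5** The following take time polynomial in $|V|$, $\log p$ and the sizes involved.

(a) Adding or multiplying two functions, which adds or multiplies the sizes; and summing out a coordinate of the letter at every node, which preserves the size.

(b) *Minimizing*, so that $r_t=\operatorname{rank}(f,V_t)$ over $\mathbb F_p$ at every non-root node.

(c) Finding an assignment with $f\ne0$ of greatest score, where the score is a sum of rational letter scores or a product of nonnegative ones. Here the time also depends polynomially on the length of the scores.

**Proof:** (a) Use direct sums, tensor products, and sums in the leaf tables, respectively.

(b) Going upwards, replace the space at $t$ by the span of the values of $\varphi_t$. At an internal node, this is spanned by the values of $\beta_t$ on pairs of basis vectors.

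Each assignment outside $V_t$ defines a linear functional on this space, taking $\varphi_t$ to the value of $f$. The span $\Lambda_t$ of these functionals has dimension $\operatorname{rank}(f,V_t)$. It can be computed downwards from the identity at the root: $\Lambda_{t'}$ is spanned by the maps $y\mapsto\lambda(\beta_t(y,e))$, with $\lambda$ in a basis of $\Lambda_t$ and $e$ in a basis of the space at $t''$. Take the quotient of each space by the common kernel of its functionals. The formula for $\Lambda_{t'}$, and its analogue for $t''$, show that $\beta_t$ is well defined on the quotients.

(c) At each $t$ keep at most $r_t$ assignments to $V_t$, with the following property. For every assignment $y$, the vector $\varphi_t(y)$ is spanned by the vectors of kept assignments scoring at least as much as $y$.

At a leaf, the list of all letters has this property. At an internal node, so does the list of all pairs from the children's lists, by bilinearity. Scan the list in order of decreasing score, and discard each entry whose vector is spanned by earlier ones. The list at the root is empty if $f=0$, and otherwise holds an optimum. □

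Number the gates $v_1,\dots,v_m$, and define
$$T_i(F,M)=T(F,M)\,[F\subseteq\{v_1,\dots,v_i\}].$$
Then $T_0=[F=\emptyset]$ is a product function. The step from $T_{i-1}$ to $T_i$ is the one-variable case of Bekić's elimination rule for least fixed points [2].

**Lemma 6** With $v=v_i$,

$$T_i(F,M)=\sum_{M'\subseteq V}T_{i-1}(F\setminus\{v\},M)\;T_{i-1}(F\setminus\{v\},M')\;\chi(F,M,M'),\tag{5}$$

where $\chi$ is the indicator of the following three conditions:

- $M'$ and $M$ agree outside $F\cup\{v\}$;
- $v\notin M'$;
- if $v\in F$, then $v\in M$ exactly when $M'$ enables $v$.

Moreover, $\chi$ has a representation of constant size.

**Proof:** Both sides vanish unless $F\subseteq\{v_1,\dots,v_i\}$. Put $A=M\setminus(F\cup\{v\})$. The second factor and the first two conditions single out $M'=\mathrm{cl}(F\setminus\{v\},A)$. This proves (5) when $v\notin F$.

If $v\in F$, then $\mathrm{cl}(F,A)$ equals $\mathrm{cl}(F\setminus\{v\},A\cup\{v\})$ when $M'$ enables $v$, and equals $M'$ otherwise. The first factor and the third condition say exactly that $M$ is this set.

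The first two conditions are product functions. The indicator that $M'$ enables $v$ is a product function or one minus a product function. So $\chi$ is a sum of a constant number of product functions. □

**Algorithm 1**

**Input:** A circuit, integer-valued factors, a binary tree with leaf set $V$, and a prime $p$.

**Output:** A representation, modulo $p$, of the function that equals the product of the factors when $F$ is the set of all gates and $M$ is an outcome, and is zero otherwise.

**I. Initialization.** Represent $T_0$.

**II. Gates.** For $i=1,\dots,m$, build $T_i$ by (5), and minimize.

**III. Factors.** Starting from the constant 1, multiply in the factors one at a time, minimizing after each.

**IV. Completion.** Multiply the results of II and III and the product function $[F=\{v_1,\dots,v_m\}]$.

**Proof of Theorem 3:** Root the tree decomposition. For each $v$, attach a new leaf with bag $\{v\}$ to a bag containing $v$. Make the tree binary by duplicating bags, deleting branches that contain no new leaf, and suppressing nodes with one child.

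For a node $t$ with bag $B_t$, every arc and every scope lies within $V_t\cup B_t$ or within $(V\setminus V_t)\cup B_t$. In particular, $B_t$ covers $V_t$.

The matrix of $T_i$ arises from that of $T$ by zeroing rows and columns. Reduction modulo $p$ does not increase rank. So by Theorem 4, each minimization in phase II leaves size at most $r=16^\omega h^{O(k)}$. By Lemma 6, the size between minimizations is $O(r^2)$.

In phase III, a factor is a sum of at most $2^\omega$ product functions. Once the truth values on $B_t$ are fixed, any product of factors is a row function times a column function. So its rank is at most $2^\omega$. Algorithm 1 therefore runs within the stated time, for primes of polynomial length.

For (i), first clear the denominators of each factor. The required sum becomes an integer of polynomial bit length. Compute it modulo polynomially many of the smallest primes, by summing the output over all letters, and recover it by Chinese remaindering. For (ii), the output is 0/1-valued, so take $p=2$ and apply Lemma 5(c). □

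## 6 Discussion

Belief updating and consistency checking are both fixed-parameter tractable for BKBs, in the incidence treewidth and domain size, without any completeness assumption. Small components, the case suggested in [18], give a single-exponential bound. So do planar components, components of bounded genus and components of bounded treewidth, whatever their size. By Theorem 2, under ETH, the subgraph-closed classes with this property are exactly those that exclude a clique minor.

Algorithm 1 does not need to know $h$, and it finds no minor or embedding. Its running time is polynomial in $2^\omega$, the input size and the largest rank that actually occurs. The constants in our rank bound are large, and we make no claim about practical performance. Task 2 optimizes over complete inferences; we have not treated the maximization of (1) over all states of an incomplete BKB.

Our classification ignores arc directions inside a component. A component with a large clique minor may still be easy because of its orientation. It would be interesting to know whether a directed notion of minor yields a finer version of Theorems 1 and 2.

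## Appendix

**Proof of Lemma 4:** The first part is the exchange argument of Fürer and Raghavachari [8].

Among forests in $W$ that include $B$ and have maximum degree at most $\Delta$, choose $Y$ with the fewest trees, and then with the fewest vertices. All its leaves are in $B$. Assume it has at least two trees.

We maintain a set $Z_0$ of vertices of degree $\Delta$ in $Y$. Each connected component $Q$ of $Y-Z_0$ has a *territory* $Q^+$, consisting of $Q$ and some vertices outside $Y$. Territories are disjoint and satisfy:

> (∗) For each $u\in Q^+$, the tree $Q$ can be replaced by a tree in $W[Q^+]$ containing $u$ and all vertices of $Q$, so that in the resulting forest all degrees are at most $\Delta$ and $u$ has degree less than $\Delta$.

Initially $Z_0$ contains all vertices of degree $\Delta$, and $Q^+=Q$.

Suppose a path in $W-Z_0$ joins two territories. Take a shortest such path $\Pi$, from $u_1\in Q_1^+$ to $u_2\in Q_2^+$. Its interior avoids all territories, and hence avoids $Y$. Apply (∗) to $u_1$ and $u_2$, and add $\Pi$. All degrees remain at most $\Delta$. By the choice of $Y$ this cannot join two trees, so it closes a cycle. Let $Z'$ be the nonempty set of vertices of $Z_0$ on the path of $Y$ from $Q_1$ to $Q_2$. They all lie on the cycle.

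Leave $Y$ unchanged, and remove $Z'$ from $Z_0$. The set $Z'$ and its adjacent components merge into one component. Let its territory be the union of $Z'$, their territories and $\Pi$. Property (∗) persists:

- For $u$ in an old territory, use the old replacement.
- For $u$ in the interior of $\Pi$, apply (∗) to $u_1$ and add the part of $\Pi$ from $u_1$ to $u$.
- For $u\in Z'$, form the cycle as above and delete one of its edges at $u$.

As $Z_0$ shrinks, the process ends. Distinct components of $Y-Z_0$ then lie in distinct components of $W-Z_0$. The set $Z_0$ is nonempty, since $B$ lies in one component of $W$. Put $n=|Z_0|$.

Contract each component of $Y-Z_0$. The resulting forest has $n$ uncontracted vertices, all of degree $\Delta$, and so has at least $(\Delta-2)n$ leaves. Each leaf is a component containing a leaf of $Y$. Thus at least $(\Delta-2)n$ components of $W-Z_0$ meet $B$.

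Go through these components, building a graph $J$ on $Z_0$. If a component has two neighbours in $Z_0$ that are not yet adjacent in $J$, join them and mark the component. Then $J$ is a minor of $W$, so at most $cn$ components are marked. The neighbourhood of every unmarked component is a clique of $J$.

Every subgraph of $J$ has a vertex of degree at most $2c$. So $Z_0$ can be ordered so that each vertex has at most $2c$ later neighbours. Every clique lies in one of the $n$ sets formed by a vertex and its later neighbours. One of these sets, $Z$, therefore contains the neighbourhoods of at least $\Delta-2-c$ unmarked components. These are components of $W-Z$. □

**Proof of Theorem 2:** The "if" direction of (b) is Theorem 1. For the lower bounds we encode truth assignments as orders, as is done in [4, 9].

Take a formula as in (F3), and fix $t=2^r$. Divide its $n$ variables into groups of $r$, padding if needed. An assignment to a group is a number in $\{1,\dots,t\}$. Divide the groups into $\lceil\lceil n/r\rceil/t\rceil$ blocks of at most $t$ groups.

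*An auxiliary digraph.* Create a *hub* $a_i$ for each group $i$. For each block, create hubs $b_0,\dots,b_t$ and permanent arcs $b_{j-1}\to b_j$, which are always *on*.

Each clause makes its own *guess* in $\{1,\dots,t\}$ for each group it mentions. For each guess for group $i$ and each $j$, add arcs $b_{j-1}\to a_i$ and $a_i\to b_j$ in the block of $i$. They are on iff that guess equals $j$.

Two guesses $j<j'$ for one group turn on the cycle $a_i\to b_j\to\dots\to b_{j'-1}\to a_i$. If all guesses for each group agree, placing every $a_i$ in its guessed position gives a topological order. So the arcs that are on form an acyclic graph iff the guesses agree.

*The BKB.* Encode each guess by $r$ binary root variables, each with two antecedent-free rules of weight $1/2$. Every other variable is binary and has rules only for the value 1, all of weight 1. We write $X$ for $X=1$.

List the arcs entering a hub $v$ as $e_1,\dots,e_p$, and those leaving it as $f_1,\dots,f_{p'}$. In both lists, put permanent arcs first and the others in clause order. Introduce variables $v_0,\dots,v_{p+p'}$, a variable $A_e$ for each arc $e$, and the rules

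$$\to v_0,\qquad v_{l-1}\wedge A_{e_l}\to v_l\quad(1\le l\le p),\qquad v_{l-1}\to v_l\quad(l>p).$$

Write $v^*=v_p$. For a permanent arc $f_l$, add $v_{p+l}\to A_{f_l}$. For an arc $f_l$ that is on when the guess $\gamma$ equals $j$, add

$$(\gamma=j)\wedge v_{p+l}\to A_{f_l},\qquad(\gamma=j')\to A_{f_l}\quad(j'\ne j).$$

For fixed guesses, all the $v^*$ can be inferred iff the arcs that are on form an acyclic graph.

Add a rule deriving $Y_0$ from all the $v^*$. For the $u$-th clause and each tuple of its guesses that satisfies it, add a rule deriving $Y_u$ from that tuple and $Y_{u-1}$. Finally, add a rule $R^*$ deriving $Q$ from the last $Y_u$.

These rules are mutually exclusive and normalized, and $R^*$ is grounded iff the formula is satisfiable. For fixed guesses there is a unique maximal inference. By (1), the variables it does not assign are uniformly distributed. So $P(Q=1)>1/2$ iff the formula is satisfiable. Adding a copy of $R^*$ with consequent $Q=0$ destroys normalization iff the formula is satisfiable. Thus each of the three tasks decides satisfiability.

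*The parameters.* There are $O(n/r+t)$ hubs. Form a path of bags of variables, one per clause. Put $Y_0$, $Q$, all $v_0$ and $v^*$, and the variables belonging to permanent arcs in every bag. To the $u$-th bag add:

- $Y_{u-1}$ and $Y_u$;
- the $O(t)$ root, arc and hub variables belonging to that clause;
- for each of the two lists of each hub, the last hub variable belonging to an earlier clause.

Each variable occupies consecutive bags, and the variables of each rule share a bag. Hence $k\le c_1(n/r+t)$ for an absolute constant $c_1$. For fixed $t$, the size $N$ is polynomial in $n$.

Every nontrivial component consists of hub and arc variables of one block. It has $O(qrt^2)$ vertices, which is at most $t^3$ for large $t$. It also has maximum degree at most 3.

(a) For large $h$, let $t$ be the largest power of two with $t^3\le h$. Then $\log h\le6r$, so $h^{\delta k}=O(2^{6c_1\delta n})$. Taking $\delta=\varepsilon/(12c_1)$ contradicts (F3).

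(b) Suppose every clique is a minor of a graph in $\mathcal C$, and the task takes time $2^{c_2k}N^{O(1)}$. Fix a large $r>2c_1c_2/\varepsilon$.

A graph of maximum degree at most 3 that is a minor of another graph also occurs in it as a subdivision. Since $\mathcal C$ is closed under subgraphs, each of the finitely many possible components has a subdivision in $\mathcal C$. Fix one for each.

Within a component there are no opposite arcs, and each arc comes from exactly one rule. Subdivide these arcs as required, by inserting variables with copy rules $X\to X'$ of weight 1. This only subdivides edges of the incidence graph, so its treewidth does not increase. The three equivalences with satisfiability are preserved. The assumed algorithm now decides the formula in time $2^{\varepsilon n/2}n^{O(1)}$, contradicting (F3). □

## References

[1] A. Amarilli, P. Bourhis, M. Monet, P. Senellart. Combined tractability of query evaluation via tree automata and cycluits. *ICDT*, 2017. arXiv:1612.04203.

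[2] H. Bekić. Definable operations in general algebras, and the theory of automata and flowcharts. In *Programming Languages and Their Definition*, LNCS 177, 1984.

[3] H. L. Bodlaender, M. Cygan, S. Kratsch, J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243, 2015.

[4] M. Bonamy, Ł. Kowalik, J. Nederlof, M. Pilipczuk, A. Socała, M. Wrochna. On directed feedback vertex set parameterized by treewidth. *WG*, 2018. arXiv:1707.01470.

[5] F. Dorn, F. V. Fomin, D. M. Thilikos. Catalan structures and dynamic programming in H-minor-free graphs. *J. Computer and System Sciences* 78, 2012.

[6] T. Eiter, M. Hecher, R. Kiesel. Treewidth-aware cycle breaking for algebraic answer set counting. *KR*, 2021.

[7] J. Fandinno, M. Hecher. Treewidth-aware complexity in ASP: not all positive cycles are equally hard. *AAAI*, 2021. arXiv:2007.04620.

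[8] M. Fürer, B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *J. Algorithms* 17, 1994.

[9] M. Hecher. Treewidth-aware reductions of normal ASP to SAT – is normal ASP harder than SAT after all? *Artificial Intelligence* 304, 2022. arXiv:2210.03553.

[10] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences* 63, 2001.

[11] S. Kiefer, I. Marušić, J. Worrell. Minimisation of multiplicity tree automata. *Logical Methods in Computer Science* 13, 2017.

[12] M. Klazar. The Füredi–Hajnal conjecture implies the Stanley–Wilf conjecture. *Formal Power Series and Algebraic Combinatorics*, 2000.

[13] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.

[14] A. V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica* 4, 1984.

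[15] S. L. Lauritzen, D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *J. Royal Statistical Society B* 50, 1988.

[16] K. Nakamura, M. Nishino. Linear-time exact computation of influence spread on bounded-pathwidth graphs. arXiv:2604.13526, 2026.

[17] B. Reed, K. Smith, A. Vetta. Finding odd cycle transversals. *Operations Research Letters* 32, 2004.

[18] T. Rosen, S. E. Shimony, E. Santos Jr. Reasoning with BKBs – algorithms and complexity. *Annals of Mathematics and Artificial Intelligence* 40:403–425, 2004.

[19] E. Santos Jr., E. S. Santos. A framework for building knowledge-bases under uncertainty. *J. Experimental and Theoretical Artificial Intelligence* 11, 1999.

[20] R. P. Stanley. *Enumerative Combinatorics*, Volume 1, Section 3.8. Cambridge University Press, second edition, 2012.

[21] A. Thomason. An extremal function for contractions of graphs. *Mathematical Proceedings of the Cambridge Philosophical Society* 95, 1984.
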